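# Convergence of the Completed Tensor under Arbitrary Update Schedules in Tensor Factorization with Total Variation and Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies proximal alternating minimization (PAM) for the low-tubal-rank completion model of Lin, Ng and Zhao, whose three blocks are the completed tensor and two factor tensors. They proved convergence for cyclic updates with a fixed proximal parameter. We prove that, for all data and every positive Tikhonov weight, the completed tensor converges under every order of the updates and every sequence of proximal parameters $\rho_k\ge0$. Its path length has a bound that depends only on the model and the initial objective value. If $\sum 1/(1+\rho_k)$ diverges for each block, the limit is part of a critical point, and we give convergence rates. The factors also converge when a switching number of the schedule is finite. An example shows that, without such a condition, even their product can diverge. The analysis admits inexact steps and yields a convergent safeguarded method with one ADMM sweep per factor and iteration.

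**Keywords** Tensor completion · Proximal alternating minimization · Arbitrary update order · Łojasiewicz inequality · Finite length

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05 · 15A69

## 1 Introduction

Color images, videos and multispectral images are naturally stored as tensors, and they are often close to tensors of low rank. Low-rank tensor completion uses this redundancy to estimate missing entries. One useful notion of rank is the tubal rank, which comes from the $t$-product "$*$" [12]. Zhou et al. [19] proposed to complete a tensor $\mathcal X$ by fitting it with a product $\mathcal B*\mathcal C$ of two small factors. Lin, Ng and Zhao [14] added total variation (TV) and Tikhonov penalties on the factors. Their main theorem [14, Theorem 4] concerns exact PAM in the cyclic order $\mathcal X,\mathcal B,\mathcal C$ with one fixed parameter $\rho>0$. It states that the iterates have finite length and converge to a critical point.

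That theorem rests on the Kurdyka–Łojasiewicz framework of [2, 3], which has been extended to more flexible schedules. Essentially cyclic orders, in which every block is visited within a bounded number of steps, are treated in [7, 18]; see also [6]. Frankel, Garrigos and Peypouquet [9] allow vanishing step sizes in cyclic order, with a bound on the ratios of the step sizes in successive sweeps. For randomized block selection, almost sure finite length is proved in [20]. These results cover broad classes of objectives, but all of them restrict the schedule. Length bounds that hold in every order are known for relaxed projections onto subspaces [10], which is a convex setting.

We remove all restrictions on the schedule for the nonconvex model of [14]. Our results are the following.

1. For every block order and all proximal parameters $\rho_k\ge0$, the completed tensor $\mathcal X^k$ has finite length. The bound is uniform over all schedules and all initial points in a sublevel set.
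2. If $\sum1/(1+\rho_k)$ diverges for each block, then $\lim\mathcal X^k$ is the first block of a critical point. Rates hold in terms of the number of rounds completed by the schedule.
3. If the schedule has a finite switching number (Definition 2), the whole sequence has finite length. This contains [14, Theorem 4], with a length bound independent of $\rho$.
4. For some instances and orders, $\mathcal B^k*\mathcal C^k$ diverges, although $\rho_k$ is constant and every block is updated infinitely often.

By the last statement, the first cannot follow from any theorem whose conclusion is convergence of the whole sequence. Our proof uses instead that the objective is strongly convex in each of the pairs $(\mathcal X,\mathcal B)$ and $(\mathcal X,\mathcal C)$. The optimality gaps of these pairs give two nested potentials, which control the steps that the Łojasiewicz inequality misses. Convexity in pairs of blocks was used earlier by Tseng [17] to prove stationarity of cluster points, which can fail for three blocks by Powell's example [16]. Uniform length bounds for gradient flows and gradient descent are due to Kurdyka [13] and Josz [11].

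Section 2 recalls the model and defines the admissible iterations. Section 3 contains the convergence analysis. Section 4 applies it to a single-loop implementation, and Sect. 5 gives the example of divergence. Section 6 concludes.

## 2 The Model and the PAM Algorithm in Arbitrary Order

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the entrywise $\ell_2$ and $\ell_1$ norms. An *interval* of indices is a set of consecutive nonnegative integers.

### 2.1 The Tensor Completion Model

For $\mathcal B\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal C\in\mathbb R^{r\times n_2\times n_3}$, the product $\mathcal B*\mathcal C$ is the matrix product in which tubes are multiplied by circular convolution. It is bilinear, and $\|\mathcal B*\mathcal C\|\le\sqrt{n_3}\,\|\mathcal B\|\|\mathcal C\|$.

Let $0\le\mathcal M\le1$ be observed on an index set $\Omega$. Let $S$ be the set of tensors with entries in $[0,1]$ that agree with $\mathcal M$ on $\Omega$. With $v=(v_1,v_2,v_3)=(\mathcal X,\mathcal B,\mathcal C)$, the model of [14] minimizes

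$$F(v)=G(v)+g_1(v_1)+g_2(v_2)+g_3(v_3),\tag{2.1}$$

where

$$G(v)=\tfrac12\|\mathcal X-\mathcal B*\mathcal C\|^2+\tfrac\mu2\big(\|\mathcal B\|^2+\|\mathcal C\|^2\big),$$

$$g_1=\delta_S,\qquad g_2(\mathcal B)=\alpha\|D\mathcal B\|_1,\qquad g_3(\mathcal C)=\alpha\|D'\mathcal C\|_1 .$$

Here $\delta_S$ is the indicator function of $S$, $\alpha\ge0$ and $\mu>0$. The linear maps $D$ and $D'$ stack the difference operators of [14, (4.2)–(4.3)].

The function $F$ is nonnegative, semi-algebraic and continuous on its closed domain, and its sublevel sets are compact. Its limiting subdifferential is

$$\partial F(v)=\nabla G(v)+\partial g_1(v_1)\times\partial g_2(v_2)\times\partial g_3(v_3);\tag{2.2}$$

see [2]. In particular, $\partial F$ has a closed graph. A point $v$ is *critical* if $0\in\partial F(v)$.

If $\|\mathcal C\|\le R$, then for all directions $\dot{\mathcal X},\dot{\mathcal B}$,

$$\|\dot{\mathcal X}\|^2+\|\dot{\mathcal B}\|^2\le2\|\dot{\mathcal X}-\dot{\mathcal B}*\mathcal C\|^2+(2n_3R^2+1)\|\dot{\mathcal B}\|^2 .$$

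Hence $G$ and $F$ are strongly convex in $(\mathcal X,\mathcal B)$ with modulus

$$\nu=\min\{1/2,\ \mu/(2n_3R^2+1)\}.\tag{2.3}$$

The same holds for $(\mathcal X,\mathcal C)$ when $\|\mathcal B\|\le R$.

Let $I$ be one of the sets of blocks $1,2,3,12,13$. For $v\in\operatorname{dom}F$, let $P_Iv$ be the unique point obtained by minimizing $F$ over the blocks in $I$, with the others fixed. Define

$$e_I(v)=\sqrt{F(v)-F(P_Iv)},\qquad e(v)=\max\{e_1(v),e_2(v),e_3(v)\}.$$

By (2.2), $e(v)=0$ if and only if $v$ is critical.

### 2.2 The PAM Algorithm with an Arbitrary Schedule

Start from $v^0\in\operatorname{dom}F$. At step $k$, choose any block $i_k\in\{1,2,3\}$ and any $\rho_k\ge0$, and set

$$v^{k+1}=\arg\min\Big\{F(v)+\frac{\rho_k}2\|v-v^k\|^2:\ v_j=v_j^k\ \text{for } j\ne i_k\Big\}.\tag{2.4}$$

Thus $k$ counts single block updates. We analyze a larger class of iterations, which also includes inexact steps. Put

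$$\Delta_k=F(v^k)-F(v^{k+1}),\qquad \ell_k=\|v^{k+1}-v^k\|.$$

**Definition 1** Let $\sigma\in(0,1]$. A sequence $\{v^k\}\subset\operatorname{dom}F$ is a *$\sigma$-descent sequence* with blocks $i_k$ and sizes $h_k\in[0,1]$ if step $k$ changes only block $i_k$ and

$$\Delta_k\ge\sigma h_k\,e_{i_k}(v^k)^2,\qquad h_k\Delta_k\ge\sigma\ell_k^2 .\tag{2.5}$$

**Proposition 1** *The iteration (2.4) generates a $\sigma$-descent sequence with $\sigma=\min\{1,\mu\}/2$ and $h_k=1/(1+\rho_k)$.*

**Proof** The restriction $f$ of $F$ to block $i_k$ is $2\sigma$-strongly convex. Let $x$ be the current value of this block and $x^*$ the minimizer of $f$. Strong convexity of the objective in (2.4) gives

$$\Delta_k\ge(\rho_k+\sigma)\ell_k^2\ge\sigma(1+\rho_k)\ell_k^2 .$$

For $t=2\sigma/(2\sigma+\rho_k)$ we have $\rho_kt^2=2\sigma t(1-t)$, and therefore

$$f(x+t(x^*-x))+\tfrac{\rho_k}2t^2\|x^*-x\|^2\le f(x)-t\,e_{i_k}(v^k)^2 .$$

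So $\Delta_k\ge t\,e_{i_k}(v^k)^2$, and $t\ge\sigma h_k$. $\square$

For an interval $J$, let

$$T_i(J)=\sum_{k\in J,\ i_k=i}h_k$$

be the total size given to block $i$.

**Definition 2**

(a) The schedule is *fair* if $T_i(\mathbb N)=\infty$ for $i=1,2,3$. In that case put $k_0=0$, and let $k_{n+1}$ be the least index with $T_i([k_n,k_{n+1}))\ge1$ for all $i$. The intervals $[k_n,k_{n+1})$ are called *rounds*.

(b) The *switching number* is the least $N\in\{1,2,\dots,\infty\}$ such that every finite interval $J$ with $T_1(J)\le1$ can be partitioned into at most $N$ intervals $J'$ with $\min\{T_2(J'),T_3(J')\}\le1$.

The switching number measures how often both factors can advance while $\mathcal X$ is neglected. It does not restrict long runs in which one factor is neglected.

## 3 Global Convergence Analysis

Fix $E>\min F$ and $\sigma\in(0,1]$, and let $K=\{v:F(v)\le E\}$. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on the model (2.1), including its data, and on $E$ and $\sigma$.

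We use the following form of the Łojasiewicz inequality.

**Lemma 1** ([4, Theorem 3.1]) *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be semi-algebraic, with closed domain, and continuous on its domain. Let $\bar x$ be a critical point. Then there are $\theta\in[0,1)$ and $C>0$ such that*

$$|f(x)-f(\bar x)|^\theta\le C\operatorname{dist}(0,\partial f(x))$$

*for all $x\in\operatorname{dom}f$ near $\bar x$ with $f(x)\ne f(\bar x)$.*

The next two lemmas describe the gaps $e_I$. They do not involve any iteration.

**Lemma 2** *There is $A\ge1$ such that, for $v,v'\in K$, $I\in\{1,2,3,12,13\}$ and $j\in\{2,3\}$:*

*(a) $\|v-P_Iv\|\le A\,e_I(v)$;*

*(b) $|e_I(v)-e_I(v')|\le A\|v-v'\|$ if $v$ and $v'$ agree in the blocks of $I$;*

*(c) $\max\{e_1(v),e_j(v)\}\le e_{1j}(v)\le A\max\{e_1(v),e_j(v)\}$.*

**Proof** Let $R=\sqrt{2E/\mu}$, and let $\nu$ be given by (2.3). The set $K$ lies in the convex product set

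$$\hat K=S\times\{\|\mathcal B\|\le R\}\times\{\|\mathcal C\|\le R\},$$

and $P_I$ maps $K$ into $K$. Let $L\ge1$ be a Lipschitz constant of $\nabla G$ on $\hat K$, and put $A=L\sqrt{2/\nu}$.

(a) Strong convexity gives $\|v-P_Iv\|\le\sqrt{2/\nu}\,e_I(v)$.

(b) Let $\phi$ and $\psi$ be the restrictions of $F$ to the blocks in $I$, with the other blocks taken from $v$ and from $v'$, respectively. On the projection of $\hat K$, the function $\psi-\phi$ is Lipschitz with constant $L\|v-v'\|$. Let $u$ be the common $I$-part of $v$ and $v'$, and let $u^*$ minimize $\psi$. Then

$$e_I(v')^2=\psi(u)-\psi(u^*)\le\phi(u)-\phi(u^*)+L\|v-v'\|\|u-u^*\|\le e_I(v)^2+A\|v-v'\|\,e_I(v').$$

Hence $e_I(v')-e_I(v)\le A\|v-v'\|$. Exchanging $v$ and $v'$ proves (b).

(c) The first inequality is clear. Write $d=P_{1j}v-v=d_1+d_j$, where $d_i$ is supported in block $i$. Let $t\in(0,1]$. Convexity of $g_i$ and the descent lemma give, for $i\in\{1,j\}$,

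$$-e_i(v)^2\le F(v+td_i)-F(v)\le t\big[\langle\nabla G(v),d_i\rangle+g_i((P_{1j}v)_i)-g_i(v_i)\big]+\tfrac{Lt^2}2\|d_i\|^2 .$$

Since $G$ is $\nu$-strongly convex in the pair of blocks, the two brackets add up to at most $-e_{1j}(v)^2-\frac\nu2\|d\|^2$. Adding the two inequalities with $t=\nu/L$ gives

$$e_{1j}(v)^2\le\tfrac L\nu\big(e_1(v)^2+e_j(v)^2\big).\qquad\square$$

**Lemma 3** *There are a finite nonempty set $V\subset[0,E]$, an exponent $\theta\in[\frac12,1)$ and $c>0$ such that*

$$e(v)\ge\omega(F(v))\quad(v\in K),\qquad\text{where }\ \omega(s)=c\operatorname{dist}(s,V)^\theta .\tag{3.1}$$

*Moreover, if $u^n\in K$, $u^n\to\bar v$ and $e(u^n)\to0$, then $\bar v$ is critical.*

**Proof** The critical points in $K$ form a nonempty compact set. Cover it by finitely many open neighborhoods given by Lemma 1, and let $V$ be the set of values of $F$ at their centers. On the rest of $K$, the lower semicontinuous function $\operatorname{dist}(0,\partial F)$ is bounded away from zero. Since $F$ is bounded on $K$, the exponents can be increased to a common $\theta\in[\frac12,1)$. Thus

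$$\operatorname{dist}(F(u),V)^\theta\lesssim\operatorname{dist}(0,\partial F(u))\qquad(u\in K).\tag{3.2}$$

For $v\in K$, put $v'=P_3P_2P_1v$. By Lemma 2(a) and (b), the gap and the displacement in each of these three minimizations are $\lesssim e(v)$. Their optimality conditions, (2.2) and the Lipschitz continuity of $\nabla G$ then give

$$\|v'-v\|\lesssim e(v),\qquad 0\le F(v)-F(v')\lesssim e(v)^2,\qquad\operatorname{dist}(0,\partial F(v'))\lesssim e(v).$$

Applying (3.2) at $v'$ yields

$$\operatorname{dist}(F(v),V)\lesssim e(v)^{1/\theta}+e(v)^2\lesssim e(v)^{1/\theta},$$

which is (3.1). The last assertion follows from the estimates for $v'$, because $\partial F$ has a closed graph. $\square$

On $[0,E]$, the function $\omega$ has bounded variation, $1/\omega$ is integrable, and $|\omega(s)-\omega(t)|\lesssim|s-t|^{1/2}$. The last property implies

$$s_1-s_0\lesssim\big(\omega(t)+\sqrt{s_1-s_0}\,\big)\int_{s_0}^{s_1}\frac{ds}{\omega(s)}\qquad(0\le s_0\le t\le s_1\le E).\tag{3.3}$$

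Now let $\{v^k\}$ be a $\sigma$-descent sequence with $v^0\in K$. The values $F_k=F(v^k)$ decrease to a limit $F_\infty$. Write

$$e_I^k=e_I(v^k),\qquad\gamma_k=e_{i_k}^k,\qquad w_k=\Delta_k/\gamma_k,\qquad a=A/\sigma,$$

with the convention $0/0=0$. We have $\Delta_k\le\gamma_k^2$, and (2.5) gives

$$\sigma\ell_k\le w_k,\qquad\sigma h_k\gamma_k\le w_k .\tag{3.4}$$

A step in a block of $I$ does not change the minimum over $I$. Hence

$$(e_I^{k+1})^2=(e_I^k)^2-\Delta_k\quad\text{and}\quad e_I^{k+1}\le e_I^k-\frac{\gamma_kw_k}{2e_I^k}\qquad\text{if } i_k\in I.\tag{3.5}$$

By Lemma 2(b),

$$e_I^{k+1}\le e_I^k+A\ell_k\le e_I^k+aw_k\qquad\text{if } i_k\notin I.\tag{3.6}$$

We introduce a threshold and two nested potentials,

$$\tau_k=\omega(F_k),\qquad p_k=\min\{\tau_k,\ e_{12}^k,\ e_{13}^k\},\qquad q_k=\min\{p_k/a,\ e_1^k\},$$

together with the index sets

$$\mathcal N_0=\{k:a\gamma_k\ge\tau_k\}\ \subset\ \mathcal N_1=\{k:a\gamma_k\ge p_k\}.$$

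The decrease of $F$ will control the steps in $\mathcal N_0$. Then $p_k$ will control the steps in $\mathcal N_1$, and $q_k$ will control all $\mathcal X$-steps. Lemma 2(c) gives

$$\max\{e_1^k,e_j^k\}\ge p_k/a\qquad(j=2,3).\tag{3.7}$$

Finally, put

$$\Phi_n=\tau_n+\sum_{k\ge n}|\tau_{k+1}-\tau_k|+\int_{F_\infty}^{F_n}\frac{ds}{\omega(s)} .$$

Since $F_k$ is monotone, $\Phi_n\lesssim1$.

**Lemma 4** *For every $n\ge0$,*

$$\sum_{k\ge n,\ k\in\mathcal N_1}w_k+\sum_{k\ge n,\ i_k=1}w_k+\sum_{k\ge n}|q_{k+1}-q_k|\lesssim\Phi_n .$$

**Proof** *Step 1.* If $k\in\mathcal N_0$, then $\tau_k+\sqrt{\Delta_k}\le(a+1)\gamma_k$. By (3.3), $w_k\lesssim\int_{F_{k+1}}^{F_k}ds/\omega(s)$. Therefore

$$\sum_{k\ge n,\ k\in\mathcal N_0}w_k\lesssim\Phi_n .$$

*Step 2.* We claim that

$$p_{k+1}-p_k\le|\tau_{k+1}-\tau_k|+(a+1)w_k\mathbf 1_{k\in\mathcal N_0}-\frac{w_k}{2a}\mathbf 1_{k\in\mathcal N_1}.\tag{3.8}$$

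If $p_k=\tau_k$, then $p_{k+1}-p_k\le\tau_{k+1}-\tau_k$ and the two indicators coincide. So (3.8) holds.

Otherwise we may assume by symmetry that $p_k=e_{12}^k<\tau_k$. Then $p_{k+1}-p_k\le e_{12}^{k+1}-e_{12}^k$. Also $e_1^k,e_2^k<\tau_k$, so (3.1) forces $e_3^k\ge\tau_k$. There are two cases.

- If $i_k=3$, then $k\in\mathcal N_0$, and (3.6) gives $p_{k+1}-p_k\le aw_k$.
- If $i_k\in\{1,2\}$, then (3.5) gives $p_{k+1}-p_k\le-\gamma_kw_k/(2p_k)$. This is nonpositive, and it is at most $-w_k/(2a)$ when $k\in\mathcal N_1$.

This proves (3.8). Summing it, and using Step 1 and $0\le p_k\le\tau_k$, we obtain

$$\sum_{k\ge n,\ k\in\mathcal N_1}w_k+\sum_{k\ge n}(p_{k+1}-p_k)_+\lesssim\Phi_n .$$

*Step 3.* We claim that

$$q_{k+1}-q_k\le(p_{k+1}-p_k)_++(a+1)w_k\mathbf 1_{k\in\mathcal N_1}-\frac{w_k}2\mathbf 1_{i_k=1}.\tag{3.9}$$

If $q_k=p_k/a$, then $q_{k+1}-q_k\le(p_{k+1}-p_k)_+$, and $i_k=1$ implies $k\in\mathcal N_1$. So (3.9) holds.

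Otherwise $q_k=e_1^k<p_k/a$, and $q_{k+1}-q_k\le e_1^{k+1}-e_1^k$. By (3.7), both $e_2^k$ and $e_3^k$ are at least $p_k/a$. Again there are two cases.

- If $i_k\ne1$, then $k\in\mathcal N_1$, and (3.6) gives $q_{k+1}-q_k\le aw_k$.
- If $i_k=1$, then (3.5) gives $q_{k+1}-q_k\le-w_k/2$.

This proves (3.9). Summing it and using Step 2, we find that $\sum_{k\ge n,\,i_k=1}w_k$ and $\sum_{k\ge n}(q_{k+1}-q_k)_+$ are $\lesssim\Phi_n$. Since $0\le q_k\le\tau_k$,

$$\sum_{k\ge n}|q_{k+1}-q_k|\le q_n+2\sum_{k\ge n}(q_{k+1}-q_k)_+\lesssim\Phi_n .\qquad\square$$

The next lemma replaces the relative error condition of [3].

**Lemma 5** *Let $J$ be the union of three consecutive rounds $J_1,J_2,J_3$. Put $\Delta_J=\sum_{k\in J}\Delta_k$ and $\delta=\min_{k\in J}e(v^k)$. Then $\sigma\delta^2\le32a^3\Delta_J$.*

**Proof** Suppose that $\Delta_J<\sigma\delta^2/(32a^3)$. This has two consequences.

(A) By (2.5), each of the three rounds contains, for each block, a step in that block with $\gamma_k^2\le\Delta_J/\sigma$. For this step, $\gamma_k<\delta/(4a)$.

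(B) The steps $k\in J$ with $\gamma_k\ge\delta/(2a)$ satisfy $\sum aw_k\le2a^2\Delta_J/\delta<\delta/(4a)$.

Assume first that $e_{12}^k<\delta/2$ at some index in $J_1\cup J_2$. As long as $k\in J$ and $e_{12}^k<\delta$, we have $e_3^k\ge\delta$. By (3.5) and (3.6), $e_{12}^k$ can then increase only at steps covered by (B), and by less than $\delta/4$ in total. By induction, $e_{12}^k<\delta$ up to the end of $J$. Thus $e_3^k\ge\delta$ throughout $J_3$, which contradicts (A). The same argument applies to $e_{13}^k$. Hence $e_{12}^k,e_{13}^k\ge\delta/2$ on $J_1\cup J_2$.

By (A), $e_1^k<\delta/(4a)$ at some index in $J_1$. As long as $k\in J_1\cup J_2$ and $e_1^k<\delta/(2a)$, Lemma 2(c) gives $e_2^k,e_3^k\ge\delta/(2a)$. So $e_1^k$ can increase only at steps covered by (B). By induction it stays below $\delta/(2a)$ up to the end of $J_2$. Then $e_2^k\ge\delta/(2a)$ throughout $J_2$, which again contradicts (A). $\square$

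**Theorem 6** *There is a constant $\Lambda<\infty$, depending only on the model, $E$ and $\sigma$, such that every $\sigma$-descent sequence $v^k=(\mathcal X^k,\mathcal B^k,\mathcal C^k)$ with $F(v^0)\le E$ has the following properties.*

*(i) For every schedule,*

$$\sum_{k=0}^\infty\|\mathcal X^{k+1}-\mathcal X^k\|\le\Lambda .$$

*In particular, $\mathcal X^k$ converges to some $\bar{\mathcal X}\in S$.*

*(ii) If the schedule is fair, then $\{v^k\}$ has a critical cluster point $\bar v=(\bar{\mathcal X},\bar{\mathcal B},\bar{\mathcal C})$, and $F(v^k)\to F(\bar v)$. After $n\ge3$ rounds,*

$$\min_{k<k_n}e(v^k)\le\Lambda/n .$$

*With $\theta$ as in Lemma 3, $\sup_{k\ge k_n}\|\mathcal X^k-\bar{\mathcal X}\|$ decays geometrically in $n$ if $\theta=\frac12$, and is $O(n^{-(1-\theta)/(2\theta-1)})$ if $\theta>\frac12$.*

*(iii) If the switching number $N$ is finite, then*

$$\sum_{k=0}^\infty\|v^{k+1}-v^k\|\le\Lambda N .$$

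*Hence $v^k$ converges, and its limit is critical if the schedule is also fair.*

**Proof** (i) This follows from Lemma 4, (3.4) and $\Phi_0\lesssim1$.

(ii) Put $z_n=F_{k_{3n}}-F_\infty$, and let $\delta_n$ be the minimum of $e(v^k)$ over $[k_{3n},k_{3n+3})$. At an index $k$ attaining this minimum, (3.1) and Lemma 5 give

$$\omega(F_k)\le\delta_n\lesssim\sqrt{z_n-z_{n+1}} .\tag{3.10}$$

By (3.3) with $t=F_k$,

$$\delta_n\lesssim\sqrt{z_n-z_{n+1}}\lesssim\int_{F_\infty+z_{n+1}}^{F_\infty+z_n}\frac{ds}{\omega(s)} .$$

Thus $\sum_n\delta_n\lesssim1$, which gives the bound $\Lambda/n$. Since $\delta_n\to0$ and $K$ is compact, Lemma 3 provides a critical cluster point $\bar v$. Its first block is $\bar{\mathcal X}$, and $F(\bar v)=F_\infty$ by continuity.

By (3.10), $F_\infty\in V$. So $\omega(s)=c(s-F_\infty)^\theta$ for $s$ slightly above $F_\infty$. For large $k$, Lemma 4 therefore gives

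$$\|\mathcal X^k-\bar{\mathcal X}\|\lesssim\Phi_k\lesssim(F_k-F_\infty)^{1-\theta}.$$

For large $n$, (3.10) gives $z_{n+1}^{2\theta}\lesssim z_n-z_{n+1}$. We treat this recursion as in [1]. If $\theta=\frac12$, then $z_n$ decays geometrically. If $\theta>\frac12$ and $z_{n+1}>0$, the difference $z_{n+1}^{1-2\theta}-z_n^{1-2\theta}$ is bounded below by a positive constant. This follows from the mean value theorem when $z_{n+1}\ge z_n/2$, and from $z_n\le E$ otherwise. Hence $z_n=O(n^{-1/(2\theta-1)})$, and the stated rates follow.

(iii) Call step $k$ *slack* if $i_k\ne1$ and $k\notin\mathcal N_1$. By Lemma 4, the steps that are not slack have total length $\lesssim1$. At a slack step, (3.7) gives $e_1^k\ge p_k/a$, so

$$\gamma_k<p_k/a=q_k .\tag{3.11}$$

Fix a finite horizon. Cut the steps before it into consecutive intervals $J$, each ending as soon as $T_1(J)\ge1$. The last interval may be incomplete. Put $Q_J=\max_{k\in J}q_k$. For a complete interval, (3.4) and $q_k\le e_1^k$ give $\sigma\min_{k\in J}q_k\le\sum_{k\in J,\,i_k=1}w_k$. Hence

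$$Q_J\le\frac1\sigma\sum_{k\in J,\ i_k=1}w_k+\sum_{k\in J}|q_{k+1}-q_k| .$$

For the incomplete interval, $Q_J\le\max_{[0,E]}\omega$. By Lemma 4, $\sum_JQ_J\lesssim1$.

Each $J$ splits into at most $N$ intervals $J'$ with $\min\{T_2(J'),T_3(J')\}\le1$. For a complete $J$, apply Definition 2(b) without its final $\mathcal X$-step, and then append that step to the last piece.

Consider one piece $J'$, say with $T_3(J')\le1$, and write $Q=Q_J$. For $j=2,3$, let $y_j$ be the total length of the slack steps of $J'$ in block $j$. Let $y_0$ be the total length of its remaining steps.

The quantity $\hat e_j^k=\min\{e_j^k,Q\}$ does not increase at steps in block $j$, and it increases by at most $A\ell_k$ at other steps. By (3.11), (3.5) and (3.4), $\hat e_2^k$ falls by at least $\sigma\ell_k/2$ at a slack step in block 2. Therefore

$$\tfrac\sigma2y_2\le Q+A(y_0+y_3).$$

Similarly, $(\hat e_3^k)^2$ falls by $\Delta_k$ at a slack step in block 3, and it increases by at most $2QA\ell_k$ at a step in another block. By (2.5) and the Cauchy–Schwarz inequality,

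$$\sigma y_3^2\le T_3(J')\sum_{k\in J'\ \text{slack},\ i_k=3}\Delta_k\le Q^2+2AQ(y_0+y_2).$$

These two inequalities give $y_3^2\lesssim Q^2+Qy_0+Qy_3$, and hence $y_2+y_3\lesssim Q+y_0$. Summing over all pieces, the slack steps have total length $\lesssim N\sum_JQ_J+1\lesssim N$. This bound does not depend on the horizon. $\square$

**Corollary 7** (Global convergence of PAM) *Theorem 6 applies to (2.4) for every order $\{i_k\}$ and all $\rho_k\ge0$, with $h_k=1/(1+\rho_k)$ and with $\Lambda$ independent of these choices. The whole sequence has finite length in each of the following cases.*

*(a) The order is cyclic, and the three steps of each sweep share a parameter, which may vary arbitrarily between sweeps. The length is at most $2\Lambda$.*

*(b) The $\mathcal X$-steps have $\rho_k\le\bar\rho$, and an $\mathcal X$-step lies between any $\mathcal B$-step and any $\mathcal C$-step. The length is at most $(\bar\rho+2)\Lambda$.*

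**Proof** The first assertion is Proposition 1. Let $T_1(J)\le1$. In case (a), cut $J$ after its first $\mathcal B$-step, if there is one. Every later $\mathcal B$-step directly follows an $\mathcal X$-step of the same size, so both pieces have $T_2\le1$. In case (b), $J$ contains at most $\bar\rho+1$ steps in $\mathcal X$. Cutting at these steps leaves pieces in which at most one factor is updated. $\square$

Case (a) with constant $\rho>0$ is fair, so it contains [14, Theorem 4]. The proofs of this section use only that $*$ is bilinear and that $g_2,g_3$ are finite, nonnegative, convex and semi-algebraic. They therefore also cover isotropic TV.

## 4 Implementation

The factor subproblems in (2.4) have no closed-form solution. The implementation in [14, Sect. 4] replaces each of them by one sweep of the alternating direction method of multipliers (ADMM), started from a zero multiplier. That iteration is not covered by [14, Theorem 4].

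We keep one sweep per factor, but carry the multiplier forward and accept the result only if it passes a duality gap test. Tests of this type appear in [5]. A factor may be rejected many times in a row while the other blocks continue to move, and Theorem 6 needs no bound on these delays.

Fix $\beta>0$ and $\eta\in(0,1)$. Besides $v$, store an auxiliary pair $(\tilde{\mathcal B},\mathcal Y)$ and a similar pair for $\mathcal C$. One iteration has three steps.

**Step 1.** Replace $\mathcal X$ by the projection of $\mathcal B*\mathcal C$ onto $S$.

**Step 2.** Let $s(\mathcal Z)=\frac12\|\mathcal X-\mathcal Z*\mathcal C\|^2+\frac\mu2\|\mathcal Z\|^2$ and $f=s+g_2$. Compute

$$\begin{aligned}
\mathcal Q&=\arg\min_{\mathcal Q'}\ \alpha\|\mathcal Q'\|_1+\tfrac\beta2\|\mathcal Q'-D\tilde{\mathcal B}+\mathcal Y/\beta\|^2, &\quad\mathcal U&=\mathcal Y+\beta(\mathcal Q-D\tilde{\mathcal B}),\\
\tilde{\mathcal B}^+&=\arg\min_{\mathcal Z}\ s(\mathcal Z)+\tfrac\beta2\|\mathcal Q-D\mathcal Z+\mathcal Y/\beta\|^2, &\quad\mathcal Y^+&=\mathcal Y+\beta(\mathcal Q-D\tilde{\mathcal B}^+),
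\end{aligned}\tag{4.1}$$

and $d=\min_{\mathcal Z}\{s(\mathcal Z)-\langle\mathcal U,D\mathcal Z\rangle\}$. Store $(\tilde{\mathcal B}^+,\mathcal Y^+)$ as the new auxiliary pair. Replace $\mathcal B$ by $\tilde{\mathcal B}^+$ if and only if

$$f(\mathcal B)-f(\tilde{\mathcal B}^+)\ge\eta\,(f(\mathcal B)-d).\tag{4.2}$$

**Step 3.** Treat $\mathcal C$ in the same way.

The minimizations in (4.1) are those of [14, (4.5)–(4.6)] with $\rho=0$, so the fast solvers given there apply. The test requires two values of $f$ and one $r\times r$ linear system for each Fourier slice. The cost per iteration therefore has the same order as in [14].

**Theorem 8** *For all $\beta>0$, $\eta\in(0,1)$, $v^0\in\operatorname{dom}F$ and initial auxiliary pairs, the sequence $\{v^k\}$ generated by Steps 1–3 has finite length and converges to a critical point of $F$.*

**Proof** The optimality conditions in (4.1) give

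$$-\mathcal U\in\alpha\,\partial\|\cdot\|_1(\mathcal Q),\qquad\nabla s(\tilde{\mathcal B}^+)=D^T\mathcal Y^+,\qquad\mathcal Y^+=\mathcal U+\beta D(\tilde{\mathcal B}-\tilde{\mathcal B}^+).\tag{4.3}$$

*Finite length.* The entries of $\mathcal U$ lie in $[-\alpha,\alpha]$, so $d\le\min f$. An accepted step thus has $\Delta_k\ge\eta\gamma_k^2$. Both of its endpoints lie within $\sqrt{2/\mu}\,\gamma_k$ of the minimizer of $f$, so $\ell_k^2\le8\gamma_k^2/\mu$.

Give size $0$ to rejected steps and size $1$ to all others. Then $\{v^k\}$ is a $\sigma$-descent sequence with $\sigma=\eta\min\{1,\mu\}/8$, and its switching number is at most $2$. By Theorem 6(iii), it has finite length and a limit $\bar v$. Step 1 gives $e_1(\bar v)=0$.

It remains to show $e_2(\bar v)=0$, since the argument for $e_3$ is the same. Suppose that $e_2(\bar v)>0$. Let $\bar s$ and $\bar f$ be the functions of Step 2 at $\bar v$, and let $\mathcal B^*$ minimize $\bar f$. Comparison with $\mathcal B^*$ shows that $\liminf e_2^k\ge e_2(\bar v)$. Since $\Delta_k\to0$, the test (4.2) is passed only finitely often. We show that this is impossible.

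*The auxiliary pairs are bounded.* Let $\kappa$ bound $\|\nabla s(0)\|+\|D^T\mathcal U\|$ over all iterations. Take the inner product of the second relation in (4.3) with $\tilde{\mathcal B}^+$, and use the third relation and Young's inequality. This gives

$$\mu\|\tilde{\mathcal B}^+\|^2+\beta\|D\tilde{\mathcal B}^+\|^2\le\frac{\kappa^2}\mu+\beta\|D\tilde{\mathcal B}\|^2\le\frac{\kappa^2}\mu+\lambda\big(\mu\|\tilde{\mathcal B}\|^2+\beta\|D\tilde{\mathcal B}\|^2\big),$$

where $\lambda=\beta\|D\|^2/(\mu+\beta\|D\|^2)<1$ and $\|D\|$ is the operator norm. So $\tilde{\mathcal B}$ stays bounded, and by (4.3) so does $\mathcal Y$.

*The iteration with $s=\bar s$ fixed.* We use the standard contraction argument for ADMM [8, 15]. Choose $\mathcal Y^*$ with $\nabla\bar s(\mathcal B^*)=D^T\mathcal Y^*$ and $-\mathcal Y^*\in\alpha\,\partial\|\cdot\|_1(D\mathcal B^*)$. Put

$$y=\mathcal Y-\mathcal Y^*,\qquad x=\beta D(\tilde{\mathcal B}-\mathcal B^*),\qquad u=\mathcal U-\mathcal Y^*,\qquad z=\beta(\mathcal Q-D\mathcal B^*).$$

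After the first sweep, (4.3) gives $\langle y,x\rangle\ge\beta\mu\|\tilde{\mathcal B}-\mathcal B^*\|^2$ and $\langle u,z\rangle\le0$. Moreover, $u-z=y-x$ and $y^++x^+=\frac12(y+x)+\frac12(u+z)$. Therefore

$$\|y^++x^+\|^2\le\tfrac12\|y+x\|^2+\tfrac12\|y-x\|^2\le\|y+x\|^2-2\beta\mu\|\tilde{\mathcal B}-\mathcal B^*\|^2 .$$

Thus $\tilde{\mathcal B}\to\mathcal B^*$ from every initial pair. By (4.3), $D^T\mathcal U\to D^T\mathcal Y^*$, and hence

$$d\to\bar s(\mathcal B^*)-\langle\mathcal Y^*,D\mathcal B^*\rangle=\bar f(\mathcal B^*).$$

*The contradiction.* Start the iteration with $s=\bar s$ at a cluster point of the actual auxiliary pairs. Both $\bar f(\bar{\mathcal B})-\bar f(\tilde{\mathcal B}^+)$ and $\bar f(\bar{\mathcal B})-d$ tend to $e_2(\bar v)^2>0$. Since $\eta<1$, (4.2) holds strictly at $\bar{\mathcal B}$ after some fixed number of sweeps. All quantities computed in Step 2 depend continuously on $v$ and on the auxiliary pair, and $v^k\to\bar v$. So the actual iteration passes (4.2) infinitely often, a contradiction. $\square$

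## 5 An Example with Divergent Factors

We show that Theorem 6(i) cannot be extended to the factors, or even to their product. In the example, the difference operators act along one index of a Kronecker product, as permitted by [14, (4.2)–(4.3)].

**Proposition 2** *Let $\alpha\ge0$, $0<\mu<2$ and $\rho\ge0$. There are an instance of (2.1) with $n_1=n_2=6$ and $n_3=r=1$, an initial point, and an order in which every block occurs infinitely often, such that (2.4) with $\rho_k\equiv\rho$ produces a nonconvergent sequence $\mathcal B^k*\mathcal C^k$.*

**Proof** Let $\mathbf 1=(1,1)^T$ and $L_2=\begin{pmatrix}0&0\\-1&1\end{pmatrix}$. Take $D\mathcal B=(I_3\otimes L_2)\mathcal B$ and $D'\mathcal C=\mathcal C(I_3\otimes L_2)^T$. Consider states

$$\mathcal X=X\otimes\mathbf 1\mathbf 1^T,\qquad\mathcal B=b\otimes\mathbf 1,\qquad\mathcal C=(c\otimes\mathbf 1)^T,\qquad X=\begin{pmatrix}1&0&0\\0&1&z\\x&0&0\end{pmatrix},$$

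where $x,z\in(0,1]$ and $b,c\in\mathbb R^3$ have positive entries. The entries carrying $x$ and $z$ are unobserved, and all others are observed.

Put $\mu'=\mu/2<1$ and $\rho'=\rho/2$. Without the TV terms, the three steps are

$$x^+=\min\Big\{1,\frac{b_3c_1+\rho x}{1+\rho}\Big\},\qquad z^+=\min\Big\{1,\frac{b_2c_3+\rho z}{1+\rho}\Big\},$$

$$b^+=\frac{Xc+\rho'b}{\|c\|^2+\mu'+\rho'},\qquad c^+=\frac{X^Tb+\rho'c}{\|b\|^2+\mu'+\rho'} .$$

The TV terms are nonnegative and vanish at these points, so the formulas are valid for every $\alpha\ge0$. Each step preserves the form of the state, including positivity. We use two kinds of phases.

*Alternating $\mathcal X$ with one factor.* Alternate $\mathcal X$- and $\mathcal B$-steps, with $c$ fixed. By Theorem 6(iii), the iterates converge, and the limit is fixed by both steps. At the limit, $x\le b_3c_1$ and

$$(\|c\|^2+\mu')b_3=xc_1\le b_3c_1^2 .$$

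Hence $b_3=x=0$. Also $b_2>0$, and so $z>0$. Thus $x<z$ after finitely many steps. Symmetrically, alternating $\mathcal X$- and $\mathcal C$-steps produces $z<x$ after finitely many steps.

*Alternating the two factors.* Let $x<z$, and alternate $\mathcal B$- and $\mathcal C$-steps. This is cyclic PAM for the instance in which the current $\mathcal X$ is fully observed, so it converges by Corollary 7. The limit satisfies

$$Xc=(\|c\|^2+\mu')b,\qquad X^Tb=(\|b\|^2+\mu')c .$$

The nonzero singular values of $X$ are $s_1=\sqrt{1+x^2}<s_2=\sqrt{1+z^2}$, with left and right singular vectors

$$u_1=(1,0,x)/s_1,\quad u_1'=(1,0,0),\qquad u_2=(0,1,0),\quad u_2'=(0,1,z)/s_2 .$$

The limit equations force $\|b\|=\|c\|$. Since the limit $(b,c)$ is nonnegative, it is either $0$ or $\sqrt{s_i-\mu'}\,(u_i,u_i')$ for some $i\in\{1,2\}$.

The coordinates $\xi_i=\langle b,u_i\rangle$ and $\zeta_i=\langle c,u_i'\rangle$ are positive and obey

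$$\xi_i^+=\frac{s_i\zeta_i+\rho'\xi_i}{\|c\|^2+\mu'+\rho'},\qquad\zeta_i^+=\frac{s_i\xi_i+\rho'\zeta_i}{\|b\|^2+\mu'+\rho'} .$$

Because $s_1<s_2$, the quantity $\max\{\xi_1/\xi_2,\zeta_1/\zeta_2\}$ never increases. This excludes the limit with $i=1$. If the limit were $0$, then eventually $\|b\|^2+\mu'<1$ and $\|c\|^2+\mu'<1$. From then on the positive quantity $\min\{\xi_2,\zeta_2\}$ would not decrease, a contradiction. So the limit has $i=2$, and $b_1c_1\to0$.

If instead $z<x$, the same argument gives the limit with $i=1$. Then $b_1c_1\to(s_1-\mu')/s_1\ge1-\mu'$.

*The order.* Repeat the following four finite phases forever, each with at least one full alternation.

1. Alternate $\mathcal X$ and $\mathcal B$ until $x<z$.
2. Alternate $\mathcal B$ and $\mathcal C$ until $b_1c_1<(1-\mu')/3$.
3. Alternate $\mathcal X$ and $\mathcal C$ until $z<x$.
4. Alternate $\mathcal B$ and $\mathcal C$ until $b_1c_1>2(1-\mu')/3$.

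Every block occurs infinitely often, and the entry $b_1c_1$ of $\mathcal B^k*\mathcal C^k$ has no limit. $\square$

## 6 Concluding Remark

For the TV–Tikhonov factorization model with $\mu>0$, the completed tensor converges with uniformly bounded length under every order of the three block updates and every choice of nonnegative proximal parameters. Fairness makes its limit part of a critical point, and a finite switching number makes the factors converge too. Proposition 2 shows that the factors need some condition on the schedule, although we do not claim that a finite switching number is necessary. The constants $\Lambda$ and $\theta$ come from the Łojasiewicz inequality and are not explicit. As in [14], the critical point obtained need not be a minimizer.
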